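# Abs-Smooth Frank-Wolfe Method: Generic Acceleration, Face Exponents, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Abs-Smooth Frank-Wolfe method is known to converge at rate $O(1/t)$ on convex problems, while experiments show an unexplained rate of $O(1/t^2)$. We prove that the faster rate is the generic one. Take any tame convex abs-smooth objective and any tame amenable compact convex set, for example a polytope, a spectrahedron or a strictly convex semialgebraic body. For almost every linear tilt of the objective and translation of the set, the unmodified method with step-sizes $\ell/(t+\ell)$ has error $O(t^{-2})$ if $\ell\ge3$ and $O(t^{-2}\log t)$ if $\ell=2$. We assume no strong convexity, no kink qualification and no convexity of the piecewise linear models. On an arbitrary semialgebraic compact convex set the generic rate is $O(t^{-1-\delta})$, where $\delta>0$ depends only on the set. The results include the classical Frank-Wolfe method, for which a tilt suffices. We show that the rates are sharp, and that exceptional instances with error $\Theta(1/t)$ exist even for a maximum of two strongly convex quadratics on a box.

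## 1 Introduction

The Frank-Wolfe or conditional gradient method [7, 13] addresses the problem

$$\min_{x\in C} f(x),\tag{1}$$

where $C\subseteq\mathbb R^n$ is compact and convex. For smooth convex $f$ and agnostic step-sizes, its error after $t$ steps is $O(1/t)$ [6, 10]. Kreimeier, Pokutta, Walther and Woodstock [11] extended the method to *abs-smooth* objectives, which are built from smooth functions and absolute values. Their Abs-Smooth Frank-Wolfe algorithm (ASFW) minimizes a piecewise linear model in place of the linearization. A sub-problem of the same type is used for composite objectives in [19].

Tadinada, Pokutta and Walther [18] proved the rate $O(1/t)$ for ASFW on convex problems. On two benchmarks they observed $O(1/t^2)$. They left open the explanation of this behavior, as well as the analysis of the step-sizes $\ell/(t+\ell)$.

For smooth objectives, faster rates with agnostic step-sizes are known in several separate situations: interior minimizers under a growth condition, uniformly convex sets, and polytopes under growth and strict complementarity [1, 20, 21]; see also [16]. These are the closest earlier results. They rely on a continuous gradient, and this restriction matters. We show that strong convexity and strict complementarity do not accelerate ASFW on a polytope once the objective has a kink.

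We therefore ask how fast the method is on a typical problem. Fix $f$ and $C$ and consider the family

$$\min_{x\in C+b}\; f(x)+\langle c,x\rangle ,\qquad (b,c)\in\mathbb R^{2n}.\tag{2}$$

We assume that the data are tame, that is, definable in an o-minimal structure. We attach to $C$ a *face exponent* $q\ge2$ and prove that, for all $(b,c)$ outside a closed null set, ASFW has error

$$O\big(t^{-q/(q-1)}\big),$$

with an additional factor $\log t$ if $q=\ell=2$. The exponent does not depend on $f$, on its representation or on its number of kinks. Every semialgebraic compact convex set has a finite face exponent. Polytopes, spectrahedra, nuclear norm balls and tame strictly convex bodies have $q=2$. As far as we know, the result is new even for smooth objectives. It is asymptotic, so it is consistent with the $\Omega(1/t)$ lower bounds of [10, 12], which require the dimension to grow with $t$.

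The generic geometry that we use comes from partial smoothness [14] and from tame optimization [2, 5]. By [2], a generic linear function has a unique minimizer on a semialgebraic compact convex set. This does not settle our question, because for nonlinear $f$ the optimal subgradient can expose a large face for an open set of parameters. The sub-problem solutions then jump across that face forever, and each jump causes a model error of order $t^{-2}$. Accumulating these errors gives the rate $1/t$. We split the objective into a fast part, which absorbs these errors without accumulating them, and a slow part, which is constant along the face. A related separation of time scales is used for subgradient methods in [3].

Section 2 introduces the functions and sets under consideration. Section 3 states the algorithm, proves the rate at regular minimizers, and shows that regularity is generic. Section 4 treats the benchmarks of [18] and gives the lower bounds.

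## 2 Abs-smooth functions and tame convex sets

Norms are Euclidean, $D$ is the diameter of $C$, and $P_E$ is the orthogonal projection onto a subspace $E$. Manifolds are embedded and of class $\mathcal C^5$. The gradient along a manifold $\mathcal M$ is written $\nabla_{\mathcal M}$. The notation $A\lesssim B$ means $A\le KB$, where $K$ may depend on the instance but not on $t$ or on the varying points.

**Definition 2.1** (Abs-smooth function [8]). A function $f:\mathbb R^n\to\mathbb R$ is *abs-smooth* if it is given by

$$z_i=F_i(x,z_1,\dots,z_{i-1},|z_1|,\dots,|z_{i-1}|)\quad(1\le i\le s),\qquad f(x)=\varphi(x,z),$$

where $F$ and $\varphi$ have locally Lipschitz derivatives. The $z_i=z_i(x)$ are the *switching variables*.

We fix one such representation. Let $Z,M,L$ be the Jacobians of $F$ with respect to $x,z,|z|$, and let $\varphi_x,\varphi_z$ be the partial gradients of $\varphi$. All of them are locally Lipschitz functions of $x$, and $M,L$ are strictly lower triangular. The *abs-linearization* at $x$ is

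$$\Delta f(x;d)=\langle\varphi_x,d\rangle+\langle\varphi_z,\Delta z\rangle,\qquad \Delta z=Zd+M\Delta z+L\big(|z+\Delta z|-|z|\big).\tag{3}$$

It can be non-convex in $d$ even when $f$ is convex.

**Theorem 2.2.** There is $\gamma$ such that $|f(y)-f(x)-\Delta f(x;y-x)|\le\gamma\|y-x\|^2$ for all $x,y\in C$.

*Proof.* This is [8, Proposition 1]. ∎

We also need a finer property: the model is almost linear in directions tangent to the kinks.

**Lemma 2.3** (The model along the kinks). Let $\mathcal M$ be a manifold through $x^*$ on which $\operatorname{sgn}z$ is constant, and let $U(y)$ be its tangent space at $y$. For $x\in\mathbb R^n$ and $y\in\mathcal M$ near $x^*$, small $d\in\mathbb R^n$ and small $w\in U(y)$,

$$\big|\Delta f(x;d+w)-\Delta f(x;d)-\langle\nabla_{\mathcal M}f(y),w\rangle\big|\lesssim\|x-y\|\,\|w\|.$$

*Proof.* Let $\sigma=\operatorname{sgn}z(x^*)$ and $\Sigma=\operatorname{diag}\sigma$. On $\mathcal M$ we have $z=F(x,z,\Sigma z)$. The derivative $\dot z$ of $z|_{\mathcal M}$ at $y$ in direction $w$ therefore satisfies

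$$\dot z=Z(y)w+M(y)\dot z+L(y)\Sigma\dot z,\qquad \langle\nabla_{\mathcal M}f(y),w\rangle=\langle\varphi_x(y),w\rangle+\langle\varphi_z(y),\dot z\rangle ,$$

and $\dot z_i=0$ whenever $\sigma_i=0$. Let $\Delta z$ and $\Delta z'$ be the increments in (3) at $x$ for $d$ and $d+w$. Put

$$r=\Delta z'-\Delta z-\dot z,\qquad \tilde r=|z(x)+\Delta z'|-|z(x)+\Delta z|-\Sigma\dot z .$$

If $\sigma_i\ne0$, both arguments of the absolute values have sign $\sigma_i$, so $\tilde r_i=\sigma_ir_i$. If $\sigma_i=0$, the triangle inequality gives $|\tilde r_i|\le|r_i|$. Subtracting the three recursions yields

$$r=M(x)r+L(x)\tilde r+O(\|x-y\|\|w\|).$$

By triangularity, $\|r\|\lesssim\|x-y\|\|w\|$. Substitution in (3) proves the claim. ∎

*Definable* refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets and the larger structure that also contains $\exp$ and $\log$. We call $f$ definable if $F$ and $\varphi$ are. We use the following standard facts [4, 9].

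- Sets described by first-order formulas in definable data are definable.
- The domain of a definable function has a finite partition into definable manifolds on which the function is $\mathcal C^5$. The partition can be chosen compatible with finitely many given definable sets.
- Dimension does not increase under definable maps or closure. A definable subset of $\mathbb R^m$ is null if and only if its dimension is below $m$, and its boundary always has dimension below $m$.
- The critical values of a definable $\mathcal C^1$ map from a manifold to $\mathbb R^m$ form a null set.

For $u\in\mathbb R^n$, let $C(u)=\operatorname{arg\,min}_{v\in C}\langle u,v\rangle$ be the face exposed by $u$. Put $G_C=\{(p,u):p\in C(u)\}$. The map $w\mapsto(\operatorname{proj}_Cw,\ \operatorname{proj}_Cw-w)$ is a homeomorphism from $\mathbb R^n$ onto $G_C$. We use it to speak of almost every pair in $G_C$.

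**Definition 2.4** (Face exponent). Let $q\ge2$ be rational. The set $C$ has *face exponent* $q$ if for almost every $(p,u)\in G_C$ there is $\rho>0$ with

$$\langle u,v-p\rangle\ge\rho\operatorname{dist}(v,C(u))^q\qquad\text{for all }v\in C.\tag{4}$$

We write $q'=q/(q-1)\in(1,2]$.

**Definition 2.5** (Amenable set [15]). A compact convex set $C$ is *amenable* if for every face $\Phi$ there is $K$ such that $\operatorname{dist}(v,\Phi)\le K\operatorname{dist}(v,\operatorname{aff}\Phi)$ for all $v\in C$.

Polytopes, strictly convex bodies and spectrahedra are amenable, and so are finite products and intersections of amenable sets [15]. The nuclear norm ball is a spectrahedron [17]. Lemma 3.8 shows that definable amenable sets have face exponent $2$.

## 3 The Abs-Smooth Frank-Wolfe algorithm and its analysis

Throughout this section, $f$ is convex and abs-smooth, $x^*$ is a minimizer of (1), and $h_t=f(x_t)-f(x^*)$.

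### 3.1 The algorithm

We study the relaxed method of [18], with its tolerance constants combined into one number $\epsilon$.

> **Algorithm 1** (ASFW). Given $x_0\in C$, an integer $\ell\ge2$ and $\epsilon\ge0$, repeat for $t=0,1,\dots$
>
> 1. Set $\alpha_t=\ell/(t+\ell)$ and $m_t(v)=\Delta f(x_t;\alpha_t(v-x_t))$.
> 2. Find $v_t\in C$ with $m_t(v_t)\le\min_Cm_t+\epsilon\alpha_t^2$.
> 3. Set $x_{t+1}=(1-\alpha_t)x_t+\alpha_tv_t$.

We call a run *admissible* if, in addition, each $v_t$ is a local minimizer of $m_t$ on $C$ or satisfies $m_t(v_t)\le\min_Cm_t+\epsilon\alpha_t^3$. Every run of the vanilla method, which has $\epsilon=0$, is admissible. Section 4 shows that some such condition is needed.

By Theorem 2.2, every run satisfies

$$f(x_{t+1})\le\min_{v\in C}f\big((1-\alpha_t)x_t+\alpha_tv\big)+(\epsilon+2\gamma D^2)\alpha_t^2.\tag{5}$$

**Lemma 3.1** (Two recursions). Let $R_t,H_t\ge0$ and $\kappa,K,k>0$. The inequalities below are assumed for all large $t$.

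1. If $R_t\to0$ and $R_{t+1}\le R_t-\kappa\min\{R_t,\alpha_t\sqrt{R_t}\}+K\alpha_t^2$, then $R_t=O(\alpha_t^2)$.
2. If $H_{t+1}\le(1-\alpha_t+K\alpha_t^{3/2})H_t+K\alpha_t^{1+k}$, then $H_t=O(t^{-\min\{k,\ell\}})$ for $k\neq\ell$, and $H_t=O(t^{-\ell}\log t)$ for $k=\ell$.

*Proof.* For part 1, put $r_t=R_t/\alpha_t^2$. We have $\alpha_t^2/\alpha_{t+1}^2=1+O(\alpha_t)$ and $\alpha_tr_t=\sqrt{R_t}\sqrt{r_t}$. Hence

$$r_{t+1}\le r_t-\kappa\min\{r_t,\sqrt{r_t}\}+o(1)\sqrt{r_t}+2K .$$

So $r_t$ decreases above a fixed threshold and grows by at most a constant below it.

For part 2, the sequence $\alpha_t^{3/2}$ is summable. The product of the factors $1-\alpha_i+K\alpha_i^{3/2}$ over $j\le i\le t$ is therefore $O((j/t)^\ell)$. Thus $H_t\lesssim t^{-\ell}\sum_{j=1}^t j^{\ell-1-k}$. ∎

Taking $v=x^*$ in (5) and applying part 2 with $k=1$ gives the basic rate, proved in [18] for $\ell=2$:

$$h_t\lesssim\alpha_t.\tag{6}$$

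### 3.2 Convergence at regular minimizers

**Definition 3.2** (Regular minimizer). The minimizer $x^*$ is *$q$-regular* if there exist a subgradient $u^*\in\partial f(x^*)$, manifolds $\mathcal M$ and $\mathcal N\subseteq C$ through $x^*$, and $\rho>0$ such that the following hold for all $y\in\mathcal M$ and $p\in\mathcal N$ near $x^*$. As before, $U(y)$ is the tangent space of $\mathcal M$ at $y$.

- **(R1)** $f(x)-f(x^*)\ge\rho\|x-x^*\|^2$ for all $x\in C$.
- **(R2)** On $\mathcal M$, the vector $\operatorname{sgn}z$ is constant and $f$ is $\mathcal C^5$. Moreover, $f(y+\nu)\ge f(y)+\langle u^*,\nu\rangle+\rho\|\nu\|$ for all $\nu\perp U(y)$.
- **(R3)** There is a Lipschitz map $p\mapsto u(p)$ with $u(x^*)=u^*$ and $p\in C(u(p))$. The projector onto $T(p)=\operatorname{span}(C(u(p))-p)$ is Lipschitz in $p$. The face $C(u(p))$ contains $p+\tau$ for all $\tau\in T(p)$ with $\|\tau\|\le\rho$. For all $v\in C$,
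$$\langle u(p),v-p\rangle\ge\rho\max\big\{\operatorname{dist}(v-p,T(p))^2,\ \operatorname{dist}(v,C(u(p)))^q\big\}.$$
- **(R4)** The tangent spaces of $\mathcal M$ and $\mathcal N$ at $x^*$ span $\mathbb R^n$, and $\dim(U(y)\cap T(p))$ is constant.

For the rest of this subsection, let $x^*$ be $q$-regular. Normalize $x^*=0$ and $f(0)=0$, and put

$$\beta(x)=f(x)-\langle u^*,x\rangle,\qquad T=T(0),\qquad P=P_{T^\perp}.$$

The function $\beta$ is convex and nonnegative, and $u^*\perp T$. Condition (R4) has two consequences, both uniform in $y$ and $p$ near $0$.

- **(A)** For every small $\nu\in\mathbb R^n$ there is $p\in\mathcal N$ with $p-\nu\in U(y)$ and $\|p\|\lesssim\|\nu\|$.
- **(B)** For every $w\in T(p)$ there is $\tau\in T(p)$ with $w+\tau\in U(y)$ and $\|\tau\|\lesssim\operatorname{dist}(w,U(y))$.

Statement (A) is the implicit function theorem for the submersion $(p,w)\mapsto p+P_{U(y)}w$, with parameter $y$. For (B), the matrix $B=P_{U(y)^\perp}P_{T(p)}$ is continuous and has constant rank. Its pseudoinverse $B^+$ is thus locally bounded, and we take $\tau=-B^+Bw$.

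**Lemma 3.3** (Splitting). Near $0$ there is a $\mathcal C^3$ map $\pi$ into $\mathcal M$ such that $\pi(0)=0$ and $\pi(x)$ depends only on $Px$, with the following properties. Put $e=\beta\circ\pi$ and $R=\beta-e$, and let $y$ be the point of $\mathcal M$ nearest to $x$. Then

$$\|x-y\|+\|P(x-\pi(x))\|+\|x-\pi(x)\|^2\lesssim R(x),\tag{7}$$

$$\|\nabla_{\mathcal M}\beta(y)-P_{U(y)}\nabla e(x)\|\lesssim\sqrt{R(x)},\tag{8}$$

$$\|\nabla e(x)\|^2\lesssim e(x)\lesssim\|x\|^2,\qquad\langle\nabla e(x),x\rangle=2e(x)+O(\|x\|^3).\tag{9}$$

*Proof.* By (R4), the restriction of $P$ to $\mathcal M$ has constant rank. After shrinking $\mathcal M$, the rank theorem gives a parametrization $Y(\xi,\eta)$ of $\mathcal M$ with $Y(0,0)=0$, such that $PY(\xi,\eta)$ depends only on $\xi$ and parametrizes the manifold $P\mathcal M$.

The points $Y(0,\eta)$ lie in $T$, and hence in $C$ by (R3). So (R1) gives $\beta(Y(0,\eta))\gtrsim\|\eta\|^2$, and the Hessian of $\beta\circ Y$ in $\eta$ is positive definite at the origin. By the implicit function theorem, $\beta(Y(\xi,\cdot))$ has a locally unique minimizer $\eta(\xi)$ of class $\mathcal C^4$, with quadratic growth uniform in $\xi$. Let $\xi(x)$ be the coordinate of the point of $P\mathcal M$ nearest to $Px$, and define

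$$\pi(x)=Y\big(\xi(x),\eta(\xi(x))\big).$$

A nonnegative $\mathcal C^2$ function $\psi$ satisfies $\|\nabla\psi\|^2\lesssim\psi$ near any of its zeros, as one sees by taking a gradient step. Since $e\ge0=e(0)$, this fact and Taylor's formula give (9).

For $y\in\mathcal M$ we have $Py=P\pi(y)$ and $R(y)\gtrsim\|y-\pi(y)\|^2$. For general $x$ near $0$, condition (R2) and $\nabla e(0)=0$ give

$$R(x)=R(y)+[\beta(x)-\beta(y)]-[e(x)-e(y)]\ge R(y)+\tfrac\rho2\|x-y\|.$$

Since $\pi$ is Lipschitz, (7) follows.

Finally, $R|_{\mathcal M}$ is nonnegative, is $\mathcal C^2$ and vanishes at $0$. Hence $\|\nabla_{\mathcal M}R(y)\|^2\lesssim R(y)\le R(x)$. Together with $\|\nabla e(x)-\nabla e(y)\|\lesssim R(x)$, this proves (8). ∎

We now write

$$f=H+R,\qquad H(x)=\langle u^*,x\rangle+e(x),$$

and abbreviate $H_t=H(x_t)$ and $R_t=R(x_t)$. By (6) and (R1), these numbers are defined for large $t$. Both are nonnegative, and

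$$H_t+R_t=h_t\lesssim\alpha_t,\qquad\|x_t\|^2\lesssim h_t.\tag{10}$$

Because $H(x)$ depends only on $Px$, Taylor's formula gives

$$H_{t+1}=H_t+\alpha_t\langle\nabla H(x_t),v_t-x_t\rangle+O\big(\alpha_t^2\|P(v_t-x_t)\|^2\big).\tag{11}$$

In the next two proofs, $t$ is large, $x=x_t$, $\alpha=\alpha_t$ and $g=\|\nabla e(x)\|$.

**Lemma 3.4** (The fast part). Every run of Algorithm 1 satisfies $R_t=O(\alpha_t^2)$.

*Proof.* We first bound the decrease of $H$. By (R3), (9) and (10),

$$\langle\nabla H(x),v_t\rangle\ge\rho\|Pv_t\|^2-g\|Pv_t\|\ge-\frac{g^2}{4\rho}\ge-O(\alpha),\qquad\langle\nabla H(x),x\rangle\lesssim\alpha .$$

So (11) yields

$$H_{t+1}\ge H_t-O(\alpha^2).\tag{12}$$

Next we construct a feasible step towards $\pi(x)$. Let $\kappa\in(0,1)$ be a small constant, chosen below; the implied constants will not depend on it. Put

$$d=\pi(x)-x,\qquad\theta=\kappa\min\{1,\alpha/\sqrt{R_t}\},\qquad\lambda=\frac{\theta(1-\alpha)}{\alpha},$$

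with $\theta=\kappa$ if $R_t=0$. Split $2\lambda d=\tau+\nu$ with $\tau\in T$ and $\nu\perp T$. By (7) and (10),

$$\|\tau\|\lesssim\theta\sqrt{R_t}/\alpha\le\kappa,\qquad\|\nu\|\lesssim\theta R_t/\alpha\lesssim\kappa .$$

For small $\kappa$ we have $\tau\in C(u^*)$, and (A) gives $p\in\mathcal N$ with $p-\nu\in U(0)$ and $\|p\|\lesssim\|\nu\|$. The point $v=(\tau+p)/2$ lies in $C$, and

$$x^+:=(1-\alpha)x+\alpha v=(1-\alpha)(x+\theta d)+w,\qquad w=\tfrac\alpha2(p-\nu)\in U(0),\qquad\|w\|\lesssim\theta R_t .$$

Convexity of $\beta$ gives

$$\beta\big((1-\alpha)(x+\theta d)\big)\le\beta(x+\theta d)\le\beta(x)-\theta R_t .$$

Every element of $\partial\beta(0)$ has $U(0)$-component $\nabla_{\mathcal M}\beta(0)=0$. By outer semicontinuity of $\partial\beta$, adding $w$ therefore changes $\beta$ by $o(1)\|w\|$ as $t\to\infty$.

The function $\langle u^*,\cdot\rangle$ is minimized on $\mathcal N$ at $0$, so $\alpha\langle u^*,v\rangle\lesssim\alpha\|p\|^2\lesssim\kappa\theta R_t$. Also $\langle u^*,x\rangle\ge0$. Altogether, for small $\kappa$ and large $t$,

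$$f(x^+)\le f(x)-\big(1-O(\kappa)-o(1)\big)\theta R_t\le f(x)-\tfrac12\theta R_t .$$

We insert this in (5) and subtract (12) to obtain

$$R_{t+1}\le R_t-\tfrac\kappa2\min\{R_t,\alpha\sqrt{R_t}\}+O(\alpha^2).$$

Lemma 3.1 completes the proof. ∎

**Lemma 3.5** (The slow part). For every admissible run there is $K$ such that, for large $t$,

$$H_{t+1}\le(1-\alpha_t+K\alpha_t^{3/2})H_t+K\alpha_t^{1+q'}.$$

If $C$ is a polytope and every $v_t$ is a local minimizer of $m_t$, the last term can be replaced by $K\alpha_t^{7/2}$.

*Proof.* Let $y$ be the point of $\mathcal M$ nearest to $x$. We compare $v_t$ with a point $v'$ that lies in a nearby face of $C$ and differs from $v_t$ by a vector tangent to the kinks.

*Step 1: the nearby face.* By Lemma 3.4 and (7), both $x_t$ and $x_{t+1}$ are within $O(\alpha^2)$ of $\mathcal M$. Their distance is $O(\alpha)$. Hence $\operatorname{dist}(x_{t+1}-x_t,U(y))\lesssim\alpha^2$, that is, $\operatorname{dist}(v_t-x,U(y))\lesssim\alpha$. Since $0\in\mathcal M$, we also have $\operatorname{dist}(x,U(y))\lesssim\alpha^2+\|y\|^2\lesssim\alpha$. Applying (A) to the component of $v_t$ orthogonal to $U(y)$ gives $p\in\mathcal N$ with

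$$v_t-p\in U(y),\qquad\|p\|\lesssim\alpha .$$

*Step 2: the competitor.* Let $v^\circ$ be the point of $C(u(p))$ nearest to $v_t$. Put

$$\delta=\|v_t-v^\circ\|,\qquad A=\langle u(p),v_t-p\rangle.$$

By (B), there is $\tau\in T(p)$ with $v^\circ+\tau-p\in U(y)$ and $\|\tau\|\lesssim\delta$. Define

$$v'=p+\frac{\rho}{\rho+\|\tau\|}\,(v^\circ+\tau-p).$$

If $\tau=0$, this is $v^\circ$. Otherwise it is a convex combination of $v^\circ$ and $p+\rho\tau/\|\tau\|$. Thus

$$v'\in C(u(p)),\qquad v_t-v'\in U(y),\qquad\|v_t-v'\|\lesssim\delta .$$

The growth bounds in (R3) and the Lipschitz continuity of $T(\cdot)$ give

$$\delta\lesssim A^{1/q},\qquad\|Pv'\|\lesssim\alpha,\qquad\|Pv_t\|\lesssim\sqrt A+\alpha.\tag{13}$$

*Step 3: optimality of $v_t$.* Apply Lemma 2.3 with $d=\alpha(v_t-x)$ and $w=\lambda\alpha(v'-v_t)$, recalling that $\|x-y\|\lesssim\alpha^2$. If $v_t$ is a local minimizer, a small $\lambda>0$ gives

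$$\langle\nabla_{\mathcal M}f(y),v_t-v'\rangle\lesssim\alpha^2\delta.\tag{14}$$

If instead $v_t$ has error at most $\epsilon\alpha^3$, then $\lambda=1$ gives (14) with right-hand side $\alpha^2$. In both cases, (8) and Lemma 3.4 imply

$$\langle\nabla H(x),v_t-v'\rangle\lesssim\alpha\delta+\alpha^2.\tag{15}$$

We have $A=\langle u(p),v_t-v'\rangle$ and $u(p)=\nabla H(x)-\nabla e(x)+O(\alpha)$, where $\nabla e(x)\perp T$. So (13) and (15) give

$$A\lesssim\alpha A^{1/q}+\alpha^2+g(\sqrt A+\alpha).$$

By Young's inequality,

$$A\lesssim\alpha^{q'}+g^2.\tag{16}$$

*Step 4: the value of the competitor.* Let $v''$ be the point of $C(u^*)$ nearest to $v'$. Since $v'$ minimizes $\langle u(p),\cdot\rangle$ on $C$,

$$\langle u^*,v'\rangle=\langle u^*,v'-v''\rangle\le\langle u^*-u(p),v'-v''\rangle\lesssim\alpha\langle u^*,v'\rangle^{1/q}.$$

Hence $\langle u^*,v'\rangle\lesssim\alpha^{q'}$, and (13) gives $\langle\nabla H(x),v'\rangle\lesssim\alpha^{q'}+\alpha g$. Adding (15) and using (13) and (16), we obtain

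$$\langle\nabla H(x),v_t\rangle\lesssim\alpha^{q'}+\alpha g+\alpha g^{2/q}.$$

Since $g^2\lesssim e(x)$, Young's inequality turns this into

$$\langle\nabla H(x),v_t\rangle\le e(x)+O(\alpha^{q'}).\tag{17}$$

*Step 5: the recursion.* By (9) and (10),

$$\langle\nabla H(x),x\rangle=H_t+e(x)+O(\sqrt\alpha\,h_t).$$

By (9), (10), (13) and (16), we also have $\|P(v_t-x)\|^2\lesssim\alpha^{q'}+h_t$. When we insert these estimates and (17) in (11), the terms $e(x)$ cancel:

$$H_{t+1}\le(1-\alpha)H_t+O(\alpha^{1+q'})+O(\alpha^{3/2}h_t).\tag{18}$$

As $h_t=H_t+O(\alpha^2)$, the first claim follows.

Now let $C$ be a polytope and $v_t$ a local minimizer. For $p$ near $0$, the face $C(u(p))$ is contained in $C(u^*)$ and has the same dimension, so the two are equal. A linear function on a polytope grows linearly away from its optimal face. Together with (14) and $\nabla_{\mathcal M}\beta(y)\to0$, this gives

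$$\delta\lesssim\langle u^*,v_t-v'\rangle\le o(1)\,\delta .$$

Thus $\delta=0$ and $Pv_t=0$ for large $t$, and the term $O(\alpha^{1+q'})$ disappears from (18). ∎

**Theorem 3.6** (Rate at a regular minimizer). If $x^*$ is $q$-regular, every admissible run of Algorithm 1 satisfies

$$h_t=\begin{cases}O(t^{-2}\log t)&\text{if }q=\ell=2,\\[2pt] O\big(t^{-q/(q-1)}\big)&\text{otherwise.}\end{cases}\tag{19}$$

If $C$ is a polytope and every $v_t$ is a local minimizer of $m_t$, then $h_t=O(t^{-2})$ for all $\ell\ge2$.

*Proof.* We have $h_t=H_t+R_t$. Lemma 3.4 bounds $R_t$, and Lemmas 3.5 and 3.1 bound $H_t$. ∎

### 3.3 Generic convergence results

It remains to show that regularity is generic. The next lemma is a standard fact of tame variational analysis; compare [5]. We include a short proof for the convex case.

**Lemma 3.7** (Generic subdifferentials). Let $\psi$ be a closed, proper, convex, definable function on $\mathbb R^n$. Partition its domain into finitely many definable manifolds $\mathcal M_j$ on which it is $\mathcal C^5$. Outside a definable set of dimension below $n$, every point of $\operatorname{gph}\partial\psi$ has a neighborhood in which the graph coincides with one of the sets

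$$\Lambda_j=\{(x,u):x\in\mathcal M_j,\ P_{T_x\mathcal M_j}u=\nabla_{\mathcal M_j}\psi(x)\}.$$

*Proof.* The $\Lambda_j$ are disjoint $n$-dimensional $\mathcal C^4$ manifolds. They cover the graph, because $u\in\partial\psi(x)$ means that $x$ minimizes $\psi-\langle u,\cdot\rangle$. By Minty's theorem, $(x,u)\mapsto x+u$ is a homeomorphism of the graph onto $\mathbb R^n$. Hence the boundaries of the sets $\Lambda_j\cap\operatorname{gph}\partial\psi$, relative to the graph, have dimension below $n$. Every other point has an open neighborhood in the graph that lies in one $\Lambda_j$. By invariance of domain, this neighborhood is open in $\Lambda_j$. ∎

**Lemma 3.8** (Generic faces). Let $C$ be definable, compact and convex.

1. Suppose that $C$ has face exponent $q$. Then (R3) holds at every pair $(x^*,u^*)\in G_C$ outside a definable set of dimension below $n$, with $\mathcal N$ taken from a fixed finite family of definable manifolds.
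2. If $C$ is amenable, it has face exponent $2$.
3. If $C$ is semialgebraic, it has a finite face exponent.

*Proof.* Apply Lemma 3.7 to the indicator function of $C$ and to its support function $\sigma_C$. Both graphs are linear copies of $G_C$. Let $(x^*,u^*)$ avoid the two exceptional sets.

The indicator function yields a manifold $\mathcal N\subseteq C$ such that, near $(x^*,u^*)$, the set $G_C$ is the normal bundle of $\mathcal N$. Let $u(p)$ be the component of $u^*$ normal to $\mathcal N$ at $p$. This map is Lipschitz, $u(x^*)=u^*$, and $p\in C(u(p))$.

The support function yields a manifold $\mathcal W$ containing $w=-u(p)$ for all $p$ near $x^*$. In a fixed ball around $x^*$, the face $C(u(p))=\partial\sigma_C(w)$ coincides with $p+(T_w\mathcal W)^\perp$. Therefore $T(p)=(T_w\mathcal W)^\perp$ is Lipschitz in $p$, and the face contains a relative ball of fixed radius around $p$.

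Let $a\in T_w\mathcal W$ be a unit vector and let $r>0$ be small. There is $w'\in\mathcal W$ with

$$w'=w+ra+O(r^2),\qquad\sigma_C(w')=\langle w+ra,p\rangle+O(r^2),$$

uniformly in $p$ and $a$. For $v\in C$, the inequality $\langle w',v\rangle\le\sigma_C(w')$ gives

$$r\langle a,v-p\rangle\le\langle u(p),v-p\rangle+Kr^2 .$$

If $v-p\notin T(p)$, choose $a$ with $\langle a,v-p\rangle=\operatorname{dist}(v-p,T(p))$, and let $r$ be this distance divided by $2K$. Since $C$ is bounded, we may enlarge $K$ so that this $r$ is small. We obtain

$$\langle u(p),v-p\rangle\ge\frac1{4K}\operatorname{dist}(v-p,T(p))^2.$$

Combined with Definition 2.5, this proves part 2.

For part 1, only the uniformity of $\rho$ in (4) remains. The best constant in (4), truncated at $1$, is a definable function on $G_C$. It is positive almost everywhere by assumption, and it is continuous outside a definable set of dimension below $n$. So it is locally bounded away from zero outside such a set.

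For part 3, define for $r>0$

$$\psi_u(r)=\min\Big(\{1\}\cup\big\{\langle u,v\rangle-\min_C\langle u,\cdot\rangle:\ v\in C,\ \operatorname{dist}(v,C(u))\ge r\big\}\Big).$$

This function is positive, nondecreasing in $r$, and semialgebraic in $(u,r)$. Its graph is described by finitely many polynomials. Fix $u$, and let $Q_u(r,\psi)$ be the product of those that do not vanish identically for this $u$. Its degree is at most some integer $q\ge2$ independent of $u$.

The graph of $\psi_u$ has empty interior, so $Q_u(r,\psi_u(r))=0$. After dividing out powers of $\psi$, we may assume $Q_u(\cdot,0)\not\equiv0$. For small $r$, with constants depending on $u$,

$$r^q\lesssim|Q_u(r,0)|=|Q_u(r,0)-Q_u(r,\psi_u(r))|\lesssim\psi_u(r).$$

By monotonicity this extends to all $r\le D$, which gives (4). ∎

**Lemma 3.9** (Generic growth). For fixed $b$ and almost every $c$, problem (2) has a unique minimizer, and (R1) holds there.

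*Proof.* Write $f_c=f+\langle c,\cdot\rangle$. The function $\psi(c)=-\min_{C+b}f_c$ is convex and Lipschitz. By Alexandrov's theorem, it has a second-order expansion at almost every $c$. At such a point the unique minimizer is $x^*=-\nabla\psi(c)$, and

$$\psi(c+k)\le\psi(c)-\langle k,x^*\rangle+K\|k\|^2$$

for some $K>0$ and all $k$. For feasible $x$ we also have $\psi(c+k)\ge-f_c(x)-\langle k,x\rangle$. The choice $k=(x^*-x)/(2K)$ gives $f_c(x)-f_c(x^*)\ge\|x-x^*\|^2/(4K)$. ∎

We can now state the main result. When ASFW is applied to (2), the term $\langle c,x\rangle$ is added to $\varphi$.

**Theorem 3.10** (Generic acceleration of ASFW). Let $f$ be convex, abs-smooth and definable. Let $C$ be a definable compact convex set with face exponent $q$. There is a closed null set $E\subset\mathbb R^{2n}$ such that, for all $(b,c)\notin E$, problem (2) has a unique minimizer and every admissible run of Algorithm 1 on (2) satisfies (19). In particular:

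1. If $C$ is amenable, then $h_t=O(t^{-2})$ for $\ell\ge3$ and $h_t=O(t^{-2}\log t)$ for $\ell=2$.
2. If $C$ is a polytope, the vanilla method has $h_t=O(t^{-2})$ for every $\ell\ge2$.
3. If $C$ is any semialgebraic compact convex set, then $h_t=O(t^{-1-\delta})$ for some $\delta>0$ that depends only on $C$.

*Proof.* By Theorem 3.6 and Lemma 3.8, it suffices to show that the minimizer is $q$-regular outside a closed null set.

Apply Lemma 3.7 to $f$, using a partition on whose members $\operatorname{sgn}z$ is constant. The set $\Gamma=\operatorname{gph}\partial f\times G_C$ is definably homeomorphic to $\mathbb R^{2n}$. Call $(x,a,p,u)\in\Gamma$ *bad* if $(x,a)$ is exceptional in Lemma 3.7, if $(p,u)$ is exceptional in Lemma 3.8, or if the definable function

$$(x,a,p,u)\mapsto\dim\big((\partial f(x)-a)^\perp\cap\operatorname{span}(C(u)-p)\big)\tag{20}$$

is not locally constant there. The bad points form a definable set of dimension below $2n$.

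Let $E$ be the closure of the union of the following three sets:

- the image of the bad points under $(x,a,p,u)\mapsto(x-p,\,u-a)$;
- the pairs $(b,c)$ for which $b$ is a critical value of $(x,p)\mapsto x-p$ on one of the finitely many products $\mathcal M_i\times\mathcal N_j$ of manifolds from Lemmas 3.7 and 3.8;
- the pairs $(b,c)$ for which the conclusion of Lemma 3.9 fails.

All three sets are definable and null, the last by Fubini's theorem. Hence $E$ is null.

Let $(b,c)\notin E$, and let $x^*$ be the minimizer of (2). Then (R1) holds. By optimality, there is $a\in\partial f(x^*)$ such that $u^*=a+c$ satisfies $x^*-b\in C(u^*)$. The point $(x^*,a,x^*-b,u^*)$ maps to $(b,c)$, so it is not bad. Lemma 3.8, translated by $b$, gives (R3).

Let $\mathcal M$ be the member of the partition containing $x^*$. For $y\in\mathcal M$ near $x^*$, small $\rho$ and $0\ne\nu\perp U(y)$, Lemma 3.7 shows that

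$$\nabla_{\mathcal M}f(y)+P_{U(y)^\perp}a+\rho\,\nu/\|\nu\|\in\partial f(y).$$

The subgradient inequality then gives (R2) for $f+\langle c,\cdot\rangle$.

The same description shows that the affine hull of $\partial f(y)$ is parallel to $U(y)^\perp$. Thus local constancy of (20) is the dimension condition in (R4). The spanning condition in (R4) holds because $b$ is a regular value. ∎

For smooth objectives, neither the translation nor the definability of $f$ is needed.

**Corollary 3.11** (Generic acceleration of the classical Frank-Wolfe method). Let $f\in\mathcal C^5(\mathbb R^n)$ be convex, and let $C$ be a definable compact convex set with face exponent $q$. For almost every $c$, the Frank-Wolfe method with step-sizes $\ell/(t+\ell)$, applied to $\min_Cf+\langle c,\cdot\rangle$, satisfies (19) and statements 1–3 of Theorem 3.10.

*Proof.* The method is Algorithm 1 with $s=0$ and $\epsilon=0$. Take $\mathcal M=\mathbb R^n$. Then (R2) is trivial, and (R4) follows from (R3). Condition (R3) can fail only if $c=u-\nabla f(p)$ for a pair $(p,u)$ that is exceptional in Lemma 3.8. These pairs lie in finitely many manifolds of dimension below $n$, so such $c$ form a null set. Lemma 3.9 gives (R1), and Theorem 3.6 applies. ∎

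**Remark 3.12.** Whenever $h_t=O(t^{-2})$ above, (R1) gives $\|x_t-x^*\|=O(1/t)$. Theorem 2.2 also bounds the Frank-Wolfe gap $-\min_Cm_t/\alpha_t$ by $h_t/\alpha_t+\gamma D^2\alpha_t$. So the gap is $O(1/t)$ along the whole sequence.

## 4 Examples and lower bounds

For the lower bounds we use that $\alpha_0=1$, so that

$$x_{t+1}=\sum_{j=0}^t\omega_{jt}v_j,\qquad\omega_{jt}=\alpha_j\prod_{i=j+1}^t(1-\alpha_i)\asymp\frac{(j+1)^{\ell-1}}{(t+1)^\ell}.\tag{21}$$

### The MAXQ and Wong 2 functions

A given benchmark need not be generic. For interior minimizers, however, only the fast part is present, and the smooth argument of [20] adapts directly.

**Proposition 4.1** (Interior minimizers). If $f$ is convex and abs-smooth, $x^*\in\operatorname{int}C$ and (R1) holds, then every run of Algorithm 1 has $h_t=O(t^{-2})$.

*Proof.* Let $x^*=0$, and let $C$ contain the ball of radius $r$ around $0$. In (5), take for $v$ the best nonpositive multiple of $x_t$ in this ball. Convexity and $\|x_t\|\le\sqrt{h_t/\rho}$ give

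$$h_{t+1}\le h_t-\min\{h_t,\ \alpha_tr\sqrt{\rho h_t}\}+O(\alpha_t^2).$$

Now apply (6) and Lemma 3.1. ∎

The MAXQ function satisfies $\max_ix_i^2\ge\|x\|^2/n$. The Wong 2 function is strongly convex, and its known minimizer lies in the interior of the box $[-10,10]^{10}$. Proposition 4.1 therefore accounts for both observations in [18].

### Sharpness of the rates

**Proposition 4.2** (The exponent and the logarithm are sharp). Let $q\ge2$ be rational, and let

$$C=\{x\in\mathbb R^2:(|x_1|-1)_+^q\le x_2\le1\},\qquad f(x)=\tfrac12x_1^2+x_2 .$$

Then $C$ is semialgebraic and has face exponent $q$. For all $(b,c)$ near $0$, every vanilla run on (2) whose points $v_t$ are extreme has an error of exactly the order in (19).

*Proof.* Inequality (4) holds with exponent $q$ at the bottom edge. It holds with exponent $2$, and hence $q$, at the top edge, on the open curved arcs, and at the two corners for interior normal directions. It is trivial for $u=0$. The remaining pairs form a null set.

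A translation only changes the tilt, so assume $b=0$ and $|c_1|,|c_2|<1/2$. With $r_t=x_{t,1}+c_1$ we have $h_t=r_t^2/2+(1+c_2)x_{t,2}$. Solving the linear sub-problem gives

$$|v_{t,1}|\ge1,\qquad v_{t,2}=\min\Big\{1,\Big(\frac{|r_t|}{q(1+c_2)}\Big)^{q'}\Big\}.$$

Since $r_{t+1}-(1-\alpha_t)r_t=\alpha_t(v_{t,1}+c_1)$, we get $\max\{|r_t|,|r_{t+1}|\}\ge\alpha_t/4$. Hence $v_{t,2}+v_{t+1,2}\gtrsim\alpha_t^{q'}$, and (21) gives

$$h_{t+1}\gtrsim t^{-\ell}\sum_{j=1}^{t-1}j^{\ell-1-q'}.$$

This has the order in (19). Conversely, $r_t$ and $v_{t,1}+c_1$ never have the same sign. Induction, using $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, gives $|r_{t+1}|\le3\alpha_t$. Then (21) gives the matching upper bound. ∎

Thus no single exponent larger than $1$ is valid generically for all semialgebraic sets. The example with $q=2$ also shows that the step-size $3/(t+3)$ can beat $2/(t+2)$ by a factor $\log t$ on an open set of instances.

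### A strongly convex instance without acceleration

**Proposition 4.3** (The exceptional set is needed). Let $C=[0,1]^2\times[-1,\sqrt{10}\,]$ and

$$f(x)=x_1+x_2+\tfrac12(x_1^2+x_2^2)+4x_3^2+3\,|x_1-x_2+x_3^2|,$$

represented as written. For every $\ell\ge2$, every vanilla run with $x_{0,3}\ne0$ has $h_t=\Theta(1/t)$.

This function is the maximum of two strongly convex quadratics, and all its models are convex. Strict complementarity holds at the minimizer $0$: the subgradient $(1,1,0)$ lies in the relative interior of $\partial f(0)$ and exposes an edge with $0$ in its relative interior. However, the kink is tangent to this edge, so (R4) fails.

*Proof.* The upper bound is (6). Write $\xi_t=x_{t,3}$. All slopes of the model at $x_t$ in the third coordinate lie between $2\xi_t$ and $14\xi_t$. Hence $v_{t,3}=-1$ if $\xi_t>0$, and $v_{t,3}=\sqrt{10}$ if $\xi_t<0$. For $t\ge1$, the number $\xi_t$ is a convex combination of these two values with rational weights, so it never vanishes.

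Induction gives $-\alpha_t\le\xi_{t+1}\le\sqrt{10}\,\alpha_t$. So $\eta_t=\xi_t/\alpha_t$ satisfies

$$-1-o(1)\le\eta_t\le\sqrt{10}+o(1),\qquad\eta_{t+1}=\eta_t+v_{t,3}+o(1).$$

Since $3<\sqrt{10}<4$, any five consecutive large indices include one with $\eta<0$. That index is followed by three indices $j,j+1,j+2$ with $\eta>0$. For these three,

$$\mu_i:=2\xi_i\xi_{i+1}-\xi_i^2=\alpha_j^2\big(\eta_i^2-2\eta_i+o(1)\big).$$

It follows that $\mu_j-2\mu_{j+1}+\mu_{j+2}=(2+o(1))\alpha_j^2$. Hence $|\mu_i-\mu_{i-1}|\ge(1-o(1))\alpha_i^2$ for some $i\in\{j+1,j+2\}$.

For any $k$, the switching variable linearized at $x_k$ takes the value $x_{k+1,1}-x_{k+1,2}+\mu_k$ at $x_{k+1}$. The smooth part of the model has slopes at most $2<3$ in the first two coordinates. If that value is nonzero, raising one of these coordinates therefore lowers the model. Optimality then forces $\max\{v_{k,1},v_{k,2}\}=1$.

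If the value vanishes for both $k=i-1$ and $k=i$, then

$$\alpha_i|v_{i,1}-v_{i,2}|=|\mu_i-(1-\alpha_i)\mu_{i-1}|\ge(1-o(1))\alpha_i^2 .$$

In either case, any eight consecutive large indices include some $k$ with $v_{k,1}+v_{k,2}\ge\alpha_k/2$. By (21), $h_t\ge x_{t,1}+x_{t,2}\gtrsim1/t$. ∎

### Inexact oracles

Take $f(x)=x$ on $[0,1]$ and $2\le k<3$. The choice $v_t=\alpha_t^{k-1}$ solves the sub-problem with error $\alpha_t^k$. By (21) it gives $h_t\asymp t^{1-k}$, and this persists under small tilts and translations. So the quadratic tolerance of [18] alone does not yield acceleration, and the exponent $3$ in the definition of an admissible run cannot be lowered.

## 5 Summary and outlook

On tame amenable sets, the Abs-Smooth Frank-Wolfe method with step-sizes $\ell/(t+\ell)$ converges generically at rate $O(t^{-2})$, with an extra logarithm for $\ell=2$. On general semialgebraic sets, the generic guarantee is governed by the face exponent. In both cases the guarantee is the same with and without kinks, and it is attained on open sets of instances. Kinks can still destroy acceleration on exceptional instances.

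Our constants depend on the instance, and we do not bound the time at which the fast rate sets in. We also do not know whether a tilt alone suffices for non-smooth objectives, or whether the heavy ball variant of [18] accelerates generically.

## References

[1] F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.* 3 (2021).

[2] J. Bolte, A. Daniilidis, A. S. Lewis. Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.* 36 (2011).

[3] D. Davis, D. Drusvyatskiy, L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832.

[4] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84 (1996).

[5] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26 (2016).

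[6] J. C. Dunn, S. Harshbarger. Conditional gradient algorithms with open loop step size rules. *J. Math. Anal. Appl.* 62 (1978).

[7] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3 (1956).

[8] A. Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.* 28 (2013).

[9] A. D. Ioffe. An invitation to tame optimization. *SIAM J. Optim.* 19 (2009).

[10] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML* (2013).

[11] T. Kreimeier, S. Pokutta, A. Walther, Z. Woodstock. On a Frank-Wolfe approach for abs-smooth functions. *Optim. Methods Softw.* (2024).

[12] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.

[13] E. S. Levitin, B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.* 6 (1966).

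[14] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13 (2002).

[15] B. F. Lourenço, V. Roshchina, J. Saunderson. Amenable cones are particularly nice. *SIAM J. Optim.* 32 (2022).

[16] S. Pokutta. Frank-Wolfe beyond $1/t$ convergence. arXiv:2604.28006.

[17] J. Saunderson, P. A. Parrilo, A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.* 25 (2015).

[18] S. H. Tadinada, S. Pokutta, A. Walther. Abs-smooth Frank-Wolfe method: primal-dual analysis, heavy ball momentum, and inexact oracles. arXiv:2605.19828.

[19] M.-L. Vladarean, N. Doikov, M. Jaggi, N. Flammarion. Linearization algorithms for fully composite optimization. *COLT* (2023).

[20] E. Wirth, T. Kerdreux, S. Pokutta. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS* (2023).

[21] E. Wirth, J. Peña, S. Pokutta. Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. *Math. Program.* (2025).
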